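# THE CANONICAL BARRIER OF A SEMIALGEBRAIC CONVEX BODY CAN DEFINE THE INTEGERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chua and Hien [*SIAM J. Optim.*, 25 (2015), pp. 1034–1063] proved, under semismoothness and nonsingularity assumptions, that a smoothing Newton algorithm for monotone variational inequalities converges superlinearly when the gradient of the underlying barrier is definable in an o-minimal structure. The universal barrier of every proper semialgebraic convex set has this property. We show that the canonical barrier of Hildebrand and Fox need not have it. We construct a compact convex semialgebraic subset of $\mathbb R^3$ for which the gradient of the canonical barrier defines the integers, and for which a central path winds infinitely often around a line. Consequently, the hyperbolic affine sphere and the complete Kähler–Einstein metric attached to a semialgebraic cone in $\mathbb R^4$ need not be definable in any o-minimal structure. We then prove that for every proper convex set definable in an o-minimal structure, the exponential of the canonical barrier is definable in that structure up to any prescribed relative error. This suffices for superlinear convergence under the remaining assumptions of Chua and Hien.

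**Key words.** canonical barrier, o-minimal structure, central path, Monge–Ampère equation, smoothing Newton continuation

**AMS subject classifications.** 90C25, 90C33, 03C64, 35J96

## 1. Introduction

Let $X\subset\mathbb R^n$ be a closed convex set that is *proper*, meaning that it has interior points and contains no line. Given $F:\mathbb R^n\to\mathbb R^n$, the variational inequality $VI(X,F)$ asks for $x\in X$ with $\langle F(x),x'-x\rangle\ge0$ for all $x'\in X$. Smoothing Newton methods rewrite it as an equation involving the projector $\Pi_X$ and replace $\Pi_X$ by a differentiable map. In the barrier-based approach [6, 7], this map is the solution $p(z,\mu)$ of

$$p+\mu^2\nabla f(p)=z,\tag{1.1}$$

where $f$ is a barrier for $X$.

Chua and Hien [6] showed that if $\nabla f$ is definable in an o-minimal structure, then $p$ is semismooth. This yields superlinear convergence of the algorithm of Hayashi, Yamashita, and Fukushima [15] under standard assumptions. It raises the question of whether a barrier that is naturally attached to a tame set is itself tame. They answered this affirmatively for the universal barrier on a class of sets containing the semialgebraic ones, and observed that a conjecture of Kaiser [20] would extend the answer to all definable sets.

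We study the question for the *canonical barrier* of Hildebrand [17] and Fox [10]. On a cone, it is the Cheng–Yau solution [5] of $\det\nabla^2f=e^{2f}$. Its level sets are hyperbolic affine spheres, and its Hessian gives the complete Kähler–Einstein metric of the tube domain over the cone.

There are reasons to expect tameness. On homogeneous cones the canonical and universal barriers agree up to a constant, and Hildebrand [18] found closed formulas for the three-dimensional power cones. For the planar Laplace equation with semianalytic data, Kaiser [19] proved o-minimality under a condition on the corner angles. Central paths of definable barriers cannot oscillate, an idea used by Graña Drummond and Peterzil [13], and the ill-behaved central paths in [3, 12] come from data into which the oscillation has been built. We know of no earlier result that decides whether canonical barriers of semialgebraic sets are o-minimal.

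Our main result is a negative answer. We exhibit a semialgebraic convex body in $\mathbb R^3$ on which a central path of the canonical barrier spirals (Theorem 5.3). For a suitable choice of two parameters, the gradient of the barrier defines $\mathbb Z$ over the real field (Theorem 5.5). It then defines every Borel set, so no weakening of o-minimality that excludes the integers can accommodate it.

The mechanism is as follows. Near one boundary point, the sections of the body are ellipses that change slowly under a one-parameter group with real eigenvalues. Their orbit in the hyperbolic plane of ellipses is not a geodesic. The leading odd term of the barrier follows parallel transport along this orbit, and so rotates relative to the semialgebraic frame. Oscillation caused by nonreal boundary exponents is classical for fourth-order equations [23]. Here it occurs for a second-order equation with a maximum principle. Our tools include Fefferman's approximate solutions [9], the rescaled charts of Cheng and Yau [4], Alexandrov reflection, and a Campanato-type iteration.

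Our second result is that the algorithm is unaffected. For every definable proper set $X$, the canonical barrier can be approximated definably, and the definability of $\nabla f$ in [6, Theorem 4.3] can be replaced by that of $X$ (Theorem 6.3). The other hypotheses of that theorem, including uniform nonsingularity, are retained. The proof also applies to the universal barrier and does not use Kaiser's conjecture. It combines definable approximation, in the spirit of Karpinski and Macintyre's work on volumes [21], with the curve selection argument of Bolte, Daniilidis, and Lewis [2].

Section 2 collects background. Section 3 introduces the model cones, and section 4 studies the resulting linear equation. The counterexample is in section 5, and superlinear convergence is proved in section 6.

### 1.1. Notation

We write $|\cdot|$ for the Euclidean norm and $\mathbf J$ for Jacobians. For a barrier $f$, we put $\|h\|_x=\langle\nabla^2f(x)h,h\rangle^{1/2}$ and denote the dual norm by $\|\cdot\|_x^*$. In sections 3–5, the constants $C$ and those implied by $O(\cdot)$ do not depend on the parameters $\varepsilon,c,c'$. Bounds on $C^k$ norms may depend on $k$.

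## 2. Background

### 2.1. The canonical barrier

A function on an open cone in $\mathbb R^N$ is *logarithmically homogeneous* if $f(\lambda Z)=f(Z)-N\log\lambda$ for $\lambda>0$.

**Theorem 2.1** ([5, 10, 17]). *Let $K\subset\mathbb R^N$ be a proper cone. There is a unique smooth function $f_K$ on $\operatorname{int}K$ that has positive definite Hessian, tends to $\infty$ at the boundary, and satisfies $\det\nabla^2f_K=e^{2f_K}$. It is a logarithmically homogeneous self-concordant barrier with parameter $N$.*

For a proper set $X\subset\mathbb R^n$, the canonical barrier is $f_X=f_K(\cdot,1)$, where $K$ is the closed cone generated by $X\times\{1\}$. Its parameter is at most $n+1$. Uniqueness gives

$$f_{TK}(TZ)=f_K(Z)-\log|\det T|\qquad(T\in GL_N).\tag{2.1}$$

We use the following properties of self-concordant functions [24, sections 4.1–4.2].

- We have $f(x+h)\ge f(x)+\langle\nabla f(x),h\rangle+\|h\|_x-\log(1+\|h\|_x)$.
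- If $\|h\|_x=s<1$, then $x+h$ is in the domain and $(1-s)^2\nabla^2f(x)\preceq\nabla^2f(x+h)\preceq(1-s)^{-2}\nabla^2f(x)$.
- If $\|\nabla f(x)\|_x^*=s<1$, then the minimizer $x^*$ satisfies $\|x^*-x\|_x\le s/(1-s)$.
- If $f$ is a barrier for $X$ with parameter $\vartheta$ and $x\pm h\in X$, then $\|h\|_x\le\vartheta+2\sqrt\vartheta$.

The next lemma is the usual comparison principle.

**Lemma 2.2.** *Let $f_1,f_2$ be smooth logarithmically homogeneous functions with positive definite Hessians on the interior of a proper cone in $\mathbb R^N$. Suppose that $\det\nabla^2f_1\le e^{2f_1}$ and $\det\nabla^2f_2\ge e^{2f_2}$. If the functions $W_i=e^{-f_i/N}$ extend continuously to the boundary and $W_1\le W_2$ there, then $f_1\ge f_2$.*

*Proof.* Restrict $W_i$ to a compact base of the cone. A Schur complement calculation shows that $-\nabla^2W_i\succ0$ there, and that $\det(-\nabla^2W_i)$ is a fixed positive multiple of $W_i^{N-1}\det\nabla^2f_i$. At a positive maximum of $W_1-W_2$ we would have $-\nabla^2W_1\succeq-\nabla^2W_2$. This gives $W_1^{-N-1}\ge W_2^{-N-1}$, a contradiction. ∎

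In particular,

$$K'\subset K\quad\Longrightarrow\quad f_{K'}\ge f_K.\tag{2.2}$$

Apply (2.1) and (2.2) to dilations about an interior point. It follows that if convex bodies converge to a convex body in the Hausdorff metric, then their canonical barriers converge locally uniformly.

**Lemma 2.3** (localization). *Let $K,K'\subset\mathbb R^N$ be proper cones, and let $k,\ell$ be linear forms. Suppose that $k\ge0$ and $k+\ell\ge0$ on $K$, and that $K\cap\{\ell\ge0\}\subset K'\subset K$. Then*

$$0\le f_{K'}(Z)-f_K(Z)\le(N-1)\frac{k(Z)}{\ell(Z)}\qquad(Z\in\operatorname{int}K,\ \ell(Z)>0).$$

*Proof.* The map $TY=Y+k(Y)Z/\ell(Z)$ sends $K$ into $K'$. It satisfies $TZ=\lambda Z$ and $\det T=\lambda$, where $\lambda=1+k(Z)/\ell(Z)$. Hence

$$f_{K'}(Z)-N\log\lambda=f_{K'}(TZ)\le f_{TK}(TZ)=f_K(Z)-\log\lambda.$$

The lower bound is (2.2). ∎

### 2.2. Definability

All structures expand the real field, and definitions may use real parameters. A structure is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. In such structures we use definable choice, curve selection, and the $C^1$ monotonicity theorem [8]. A map or set *defines the integers* if $\mathbb Z$ is definable in the expansion of the real field by it.

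**Theorem 2.4** (Hieronymi [16, Theorem 1.1]). *Let $D\subset\mathbb R$ be closed and discrete. If $g:D^k\to\mathbb R$ has somewhere dense image, then $g$ defines the integers.*

## 3. Tilted power cones

For $c\in[1,2]$, put

$$R=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad S=\sqrt{1+c^2}\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad A=S+cR.$$

Then $A^2=I$, and $A$ has eigenvalues $\pm1$. Let $\varepsilon\ge0$ be small. For $Z=(x,y,w)\in\mathbb R^2\times\mathbb R_{++}^2$, define

$$t=\tfrac12\log\frac yw,\qquad \xi=\frac{e^{-\varepsilon tA}x}{\sqrt{yw}},\qquad Q=yw-|e^{-\varepsilon tA}x|^2=yw(1-|\xi|^2).$$

The *tilted power cone* $K^c\subset\mathbb R^4$ is the closure of $\{|\xi|<1\}$. When $\varepsilon=0$, it is a second-order cone. Since $e^{-\varepsilon tA}=\cosh(\varepsilon t)I-\sinh(\varepsilon t)A$, it is semialgebraic whenever $\varepsilon$ is rational. Both $K^c$ and $Q$ are invariant under the unimodular maps

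$$\iota(x,y,w)=(-x,y,w),\qquad\sigma_s(x,y,w)=(e^{\varepsilon sA}x,\,e^sy,\,e^{-s}w).$$

The map $\sigma_s$ fixes $\xi$ and adds $s$ to $t$.

### 3.1. Hyperbolic coordinates

Our approximation of the canonical barrier is $\tilde f=\log(8/Q^2)$. It satisfies

$$\nabla^2\tilde f=\tfrac14d\tilde f^{\,2}+4\tilde h,\qquad\text{where}\quad\tilde h=-\frac{\nabla^2Q}{2Q}+\frac{dQ^2}{4Q^2}.\tag{3.1}$$

By Euler's identity, $\tilde h$ annihilates the radial direction. It therefore descends to the space of interior rays of $K^c$. We identify this space with $\mathbb H=\{(\zeta,\rho)\in\mathbb R^2\times\mathbb R_{++}\}$ through

$$\tau=t-\tfrac\varepsilon2\langle S\xi,\xi\rangle,\qquad\eta=e^{\varepsilon ctR}\xi,\qquad(\zeta,\rho)=e^\tau\bigl(\eta,\sqrt{1-|\eta|^2}\bigr).\tag{3.2}$$

Functions on $\mathbb H$ are thus identified with functions on $\operatorname{int}K^c$ that are homogeneous of degree zero. The hyperbolic metric and its Laplacian are

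$$h=\frac{|d\zeta|^2+d\rho^2}{\rho^2}=\frac{d\tau^2+|d\eta|^2}{1-|\eta|^2}+\frac{\langle\eta,d\eta\rangle^2}{(1-|\eta|^2)^2},\qquad\Delta=\rho^2(\Delta_\zeta+\partial_\rho^2)-\rho\,\partial_\rho.$$

In these coordinates, $\iota(\zeta,\rho)=(-\zeta,\rho)$ and $\sigma_s(\zeta,\rho)=e^s(e^{\varepsilon csR}\zeta,\rho)$. Both are isometries of $h$.

The frame in (3.2) rotates at speed $\varepsilon c$. The construction rests on the fact that the errors in the next lemma have the smaller order $\varepsilon^2$.

**Lemma 3.1.** *The following hold for small $\varepsilon$.*

1. *We have $\det\nabla^2\tilde f=j(\xi)e^{2\tilde f}$, where $j=1+O(\varepsilon^2)$ in every $C^k$ norm on the closed unit disc.*
2. *The form $(1-|\xi|^2)(\tilde h-h)$, written in $d\xi$ and $dt$, has coefficients that depend only on $\xi$. They are $O(\varepsilon^2)$ in every $C^k$ norm on the closed unit disc.*
3. *The set $K^c$ is a proper convex cone, and $|f_{K^c}-\tilde f|\le C\varepsilon^2$.*

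*Proof.* By homogeneity and $\sigma_s$-invariance, it suffices to prove parts 1 and 2 on the compact slice $\Sigma=\{(x,1,1):|x|\le1\}$. On a fixed neighborhood of $\Sigma$,

$$Q=Q_0+2\varepsilon Q_1+O(\varepsilon^2),\qquad Q_0=yw-|x|^2,\qquad Q_1=t\langle Sx,x\rangle,$$

with the error bounded in every $C^k$ norm.

Euler's identity gives $\nabla^2Q\,Z=\nabla Q$ and $\langle\nabla Q,Z\rangle=2Q$. The rank-one determinant formula then yields $j=-\frac14\det\nabla^2Q$. We have $\det\nabla^2Q_0=-4$, and the term of order $\varepsilon$ vanishes because

$$\operatorname{tr}\bigl((\nabla^2Q_0)^{-1}\nabla^2Q_1\bigr)=-\tfrac12\Delta_xQ_1+2\partial_y\partial_wQ_1=0.$$

This proves part 1.

For part 2, compute on the hypersurface $yw=1$. At points of $\Sigma$ we have $dy=dt$, $dw=-dt$, and $dx=d\xi+\varepsilon A\xi\,dt$. Also $\nabla^2t=\frac12(dw^2-dy^2)$ vanishes on vectors tangent to this hypersurface. Therefore

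$$\begin{aligned}-\tfrac12\nabla^2Q&=dt^2+|d\xi+\varepsilon A\xi\,dt|^2-4\varepsilon\langle S\xi,d\xi\rangle\,dt+O(\varepsilon^2)\\&=\bigl(dt-\varepsilon\langle S\xi,d\xi\rangle\bigr)^2+|d\xi+\varepsilon cR\xi\,dt|^2+O(\varepsilon^2)\\&=d\tau^2+|d\eta|^2+O(\varepsilon^2).\end{aligned}$$

Since $Q=1-|\eta|^2$ on the hypersurface, part 2 follows from (3.1).

Part 2 shows that $\tilde h$ is positive definite on $\mathbb H$. Hence $\sqrt Q$, whose Hessian is $-\sqrt Q\,\tilde h$, is locally concave on the connected open set $U=\{|\xi|<1\}$. It tends to zero at $\partial U$. On any segment contained in $U$, it is at least the smaller of its endpoint values. The set of pairs joined by such a segment is therefore both open and closed in $U\times U$, so $U$ is convex.

If $\varepsilon\|A\|\le1$, then $|x|\le\max(y,w)$ on $K^c$, so $K^c$ is proper. Finally, part 1 allows us to compare $f_{K^c}$ with $\tilde f\pm C\varepsilon^2$ by Lemma 2.2. ∎

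### 3.2. The linearized equation

Let $Z\in\Sigma$ with $d=Q(Z)>0$. Choose an orthonormal basis $v_1,v_2,v_3$ of the directions of the hyperplane $y+w=2$ such that $dQ_Z(v_1)=dQ_Z(v_2)=0$. The *standard chart* at $Z$ is

$$q\mapsto Z+\sqrt d\,(q_1v_1+q_2v_2)+d\,q_3v_3,\qquad|q|<q_0,$$

where $q_0$ is a small absolute constant. Applying the maps $\sigma_s$ gives a standard chart at every point of $\mathbb H$.

In a standard chart, $Q/d$ lies in $[\frac12,2]$ and has bounded derivatives of all orders. Thus $\tilde h$ is bounded in every $C^k$ norm. The chart scales volume by $d^2$, so (3.1) and Lemma 3.1(1) show that $\det\tilde h$ is a fixed positive multiple of $j\,(d/Q)^4$. Hence $\tilde h$ is uniformly positive definite.

The forms $d\xi/\sqrt d$ and $dt/\sqrt d$ are also bounded in every $C^k$ norm. By Lemma 3.1(2), we get $\tilde h-h=O(\varepsilon^2)$ in these norms. In particular, standard charts have bounded hyperbolic diameter, and their $C^k$ norms are uniformly equivalent to those defined by $h$.

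We call an operator $L$ *$\delta$-close* on a subset of $\mathbb H$ if

$$L=\Delta-8+E,\qquad Ev=\langle E_2,D^2v\rangle_h+\langle E_1,Dv\rangle_h.$$

Here $D$ is the covariant derivative of $h$, and the smooth tensors $E_1,E_2$ and their first two covariant derivatives have norm at most $\delta$ on that subset.

For two logarithmically homogeneous functions $f_0,f_1$ with positive definite Hessians, set $f_s=(1-s)f_0+sf_1$ and

$$L[f_0,f_1]\,v=4\int_0^1\operatorname{tr}\bigl((\nabla^2f_s)^{-1}\nabla^2v\bigr)\,ds-8v.$$

This is an elliptic operator on functions of degree zero. If $f_0$ and $f_1$ are canonical barriers, it annihilates $f_1-f_0$.

**Lemma 3.2.** *Let $f_0,f_1$ be canonical barriers of cones whose interiors contain the standard chart at $P\in\mathbb H$. Suppose that $|f_i-\tilde f|\le\delta\le1$ on this chart. Then $f_i-\tilde f=O(\delta+\varepsilon^2)$ in every $C^k$ norm on the chart of half the radius, and $L[f_0,f_1]$ is $C(\delta+\varepsilon^2)$-close at $P$.*

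*Proof.* Write $\partial$ for derivatives in the chart. For $f=f_i$, the equation reads

$$\log\det\bigl(\partial^2f-\tfrac14\partial f\,\partial f^T\bigr)-\log\det(4\tilde h)=2(f-\tilde f)-\log j.\tag{3.3}$$

The function $f$ is convex and has bounded oscillation, so $\partial f$ is bounded on smaller balls. The lower bound for self-concordant functions in section 2.1 bounds $\partial^2f$, and self-concordance then bounds $\partial^3f$. By (3.3), the positive definite matrix $\partial^2f-\frac14\partial f\,\partial f^T$ has determinant bounded below. So the equation is uniformly elliptic, and Schauder estimates [11, Chapter 6] bound all derivatives of $f$.

Equation (3.3) is now a linear uniformly elliptic equation for $f-\tilde f$, with smooth bounded coefficients and right-hand side $-\log j$. Schauder estimates give the first claim.

It follows that the coefficients of $L[f_0,f_1]$ and $L[\tilde f,\tilde f]$ differ by $O(\delta+\varepsilon^2)$ in every $C^k$ norm. For the Hessian metric $g=\nabla^2\tilde f$, we have

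$$\operatorname{tr}(g^{-1}\nabla^2v)=\Delta_gv+\tfrac12\langle d\log\det g,dv\rangle_g.$$

By (3.1), $g$ is the product of a line and $4\tilde h$, and $d\tilde f$ is orthogonal to $dv$. Hence

$$L[\tilde f,\tilde f]v=\Delta_{\tilde h}v+\tfrac12\langle d\log j,dv\rangle_{\tilde h}-8v,$$

and this operator is $C\varepsilon^2$-close. ∎

## 4. Odd solutions near a boundary point

Let $B_r=\{(\zeta,\rho)\in\mathbb H:|\zeta|^2+\rho^2<r^2\}$. A function $v$ is *odd* if $v\circ\iota=-v$. For $a\in\mathbb R^2$, the function

$$\Phi_a=\rho^4\langle a,\zeta\rangle$$

is odd and satisfies $(\Delta-8)\Phi_a=0$. We compare an odd function $v$ with these solutions by means of

$$a_v(r)=(r/4)^{-4}\,\nabla_\zeta v(0,r/4),\qquad b_v(r)=r^{-5}\sup_{B_r}|v-\Phi_{a_v(r)}|.$$

**Lemma 4.1.** *There are absolute constants $\theta\in(0,\frac14)$, $\delta_0>0$, and $C_1\ge1$ with the following property. Let $L$ be $\delta$-close on $B_r$ with $\delta\le\delta_0$, and let $v$ be a bounded odd solution of $Lv=0$ there. With $a=a_v(r)$ and $b=b_v(r)$,*

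$$b_v(\theta r)\le\tfrac14b+C_1\delta|a|,\tag{4.1}$$

$$|a_v(s)-a|+s|a_v'(s)|\le C_1(b+\delta|a|)\qquad(\theta r\le s\le r).\tag{4.2}$$

*Proof.* Dilations are isometries, so assume $r=1$. Put $m=|a|+b$, which bounds $|v|$. The hyperbolic distance from $B_{1/2}$ to the complement of $B_1$ is $\log2$. Interior estimates therefore give $|(\Delta-8)v|=|Ev|\le C\delta m$ on $B_{1/2}$.

Extend $(\Delta-8)v$ by zero outside $B_{1/2}$ and apply the Green operator of $\Delta-8$ on $\mathbb H$. This operator has norm $1/8$ on $L^\infty$ and commutes with $\iota$. We obtain a decomposition $v=\Phi_a+v_1+v_2$ on $B_{1/2}$, where $v_1,v_2$ are odd and

$$|v_1|\le C\delta m,\qquad(\Delta-8)v_2=0,\qquad|v_2|\le m_2:=b+C\delta m.$$

We treat $v_2$ by Weinstein's lifting [25]. A direct calculation gives

$$(\Delta-8)(\rho^4k)=\rho^6\Bigl(\Delta_\zeta k+k_{\rho\rho}+\frac7\rho k_\rho\Bigr).\tag{4.3}$$

Thus $\hat v(\zeta,Y)=|Y|^{-4}v_2(\zeta,|Y|)$ is harmonic in the ball of radius $\frac12$ in $\mathbb R^2\times\mathbb R^8$, away from $Y=0$. It satisfies $|\hat v|\le m_2|Y|^{-4}$, so its $L^1$ norm is at most $Cm_2$. Cutting off a test function at $|Y|\sim s$ produces an error $O(s^{-4}s^{-2}s^8)$, which tends to zero. Hence $\hat v$ is harmonic in the whole ball.

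Since $\hat v$ is odd in $\zeta$, its first-order Taylor polynomial at the origin is $\langle\alpha,\zeta\rangle$ for some $\alpha\in\mathbb R^2$. Derivative estimates for harmonic functions now yield

$$\sup_{B_\theta}|v-\Phi_{a+\alpha}|\le C(\theta^6b+\delta m).$$

The interior gradient estimate for $\Delta-8$ at $(0,\theta/4)$ bounds $\theta^5|a_v(\theta)-a-\alpha|$ by a quantity of the same form. Therefore

$$b_v(\theta)\le C\theta b+C\theta^{-5}\delta(|a|+b),$$

with $C$ independent of $\theta$. Choosing first $\theta$ and then $\delta_0$ proves (4.1).

For (4.2), apply interior $C^2$ estimates to $L(v-\Phi_a)=-E\Phi_a$ along the segment $\zeta=0$, $\theta/4\le\rho\le1/4$. ∎

Fix $\kappa=1/(20C_1)$ and a sufficiently small $\delta_1\le\min\{\delta_0,\kappa/(4C_1)\}$. When $a_v(r)\ne0$, write $\chi_v(r)=b_v(r)/|a_v(r)|$.

**Corollary 4.2.** *In the setting of Lemma 4.1, suppose that $\delta\le\delta_1$.*

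1. *If $a\ne0$ and $\chi_v(r)\le\kappa$, then $|a_v(s)-a|\le|a|/10$ for $\theta r\le s\le r$, and*
$$\chi_v(\theta r)\le\tfrac12\chi_v(r)+2C_1\delta\le\kappa.$$
2. *If $b\ge\kappa|a|$, then $b_v(\theta r)\le b/2$.*
3. *On $B_{r/2}$ we have $|v|\le3(\rho/r)\sup_{B_r}|v|$.*

*Proof.* Parts 1 and 2 follow by substitution in (4.1) and (4.2).

For part 3, fix $P=(\zeta,\rho)\in B_{r/2}$ and let $\varphi=\cosh\operatorname{dist}(P,\cdot)$. Then $D^2\varphi=\varphi h$ and $|D\varphi|\le\varphi$, so $L\varphi\le(-5+C\delta)\varphi<0$. The maximum principle gives $|v(P)|\le\sup|v|/\cosh d$, where $d$ is the distance from $P$ to the complement of $B_r$. Finally,

$$\sinh d=\frac{r^2-|\zeta|^2-\rho^2}{2r\rho}\ge\frac{3r}{8\rho}.\qquad∎$$

## 5. A barrier that defines the integers

Let $\Omega^c=\{(x,y):(x,y,1)\in K^c\}$ and $e_1=(1,0)$. Let $\Gamma(x,y)=(-e_1-x,\,6-y)$. For $c,c'\in[1,2]$, define

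$$X=X_{\varepsilon,c,c'}=\Omega^c\cap\Gamma(\Omega^{c'})\subset\mathbb R^3.$$

This is a compact convex body, and it is semialgebraic when $\varepsilon$ is rational. As $\varepsilon\to0$, it converges, uniformly in $c$ and $c'$, to

$$X_0=\{(x,y):|x|^2\le y\le6-|x+e_1|^2\}.$$

Let $K$ be the cone over $X\times\{1\}$. The map $\Gamma$ sends $\Omega^c\cap\{y\le1\}$ into $\{|x|\le2,\ 5\le y\le6\}$, which lies in $\Omega^{c'}$ for small $\varepsilon$. Hence $K^c\cap\{y\le w\}\subset K\subset K^c$. Lemma 2.3, with $\ell=w-y$ and $k=y$, gives

$$0\le f_K-f_{K^c}\le\frac{3y}{w-y}\qquad(y<w).\tag{5.1}$$

We study the odd function

$$u=f_K-f_K\circ\iota.$$

It satisfies $Lu=0$ for $L=L[f_K\circ\iota,f_K]$. Note that $y/w$ is comparable to $|\zeta|^2+\rho^2$. By (5.1) and Lemmas 3.1 and 3.2, there is an absolute constant $r_0>0$ such that, for all small $\varepsilon$ and all $r\le r_0$,

$$|u|\le1\quad\text{and}\quad L\text{ is }C(\varepsilon^2+r^2)\text{-close on }B_r,\qquad\text{with }C(\varepsilon^2+r_0^2)\le\delta_1.\tag{5.2}$$

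We also take $r_0$ so small that the standard charts at points of $B_{r_0}$ lie in $\{y\le w/4\}$.

### 5.1. A spiraling central path

**Lemma 5.1.** *There is $r_1\in(0,r_0/2)$ such that $b_u(r_1)<\kappa|a_u(r_1)|$ for all small $\varepsilon$ and all $c,c'\in[1,2]$.*

*Proof.* In parts (1)–(3) we take $\varepsilon=0$. On $w=1$ we then have $\zeta=x$ and $\rho^2=y-|x|^2$.

(1) *Positivity.* Let $\varsigma$ be the reflection $x_1\mapsto-x_1$. The body $X_0$ is symmetric in $x_2$, so $u=f_K-f_K\circ\varsigma$, and $L$ commutes with $\varsigma$.

The map $\varsigma$ sends $K\cap\{x_1\ge0\}$ into $K$. Lemma 2.2 on this half of $K$ gives $u\ge0$ there. Moreover, $u$ tends to $\infty$ at the points of $\partial X_0$ with $x_1>0$ and $y>|x|^2$. The strong maximum principle and Hopf's lemma give $u>0$ for $\zeta_1>0$, and $\partial_{\zeta_1}u>0$ on $\zeta_1=0$.

(2) *A lower bound for $a_u$.* For $|x_0|\le\frac12$, let $k=2(y-2\langle x_0,x\rangle+|x_0|^2w)$ and $\ell=w-y$. On $\{w=1,\ y\ge|x|^2\}$ we have $k\ge0$ and

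$$k+\ell\ge1+|x-2x_0|^2-2|x_0|^2>0.$$

Apply Lemma 2.3 at points with $x=x_0$. It gives $0\le f_K-\tilde f\le8\rho^2$ when $y\le w/4$. By Lemma 3.2, $L$ is $C\rho^2$-close at each point $(\zeta,\rho)\in B_{r_0}$.

Put $s=r_0/4$ and

$$\psi=\rho^4\zeta_1\,(s^2-|\zeta|^2+\rho).$$

By (4.3), $(\Delta-8)\psi=\rho^5\zeta_1(7-8\rho)$. The covariant derivatives of $\psi$ up to order three are $O(\rho^4(|\zeta_1|+\rho))$. This gives $|E\psi|\le C\rho^6|\zeta_1|$ when $|\zeta_1|\ge\rho$. The same bound holds when $|\zeta_1|\le\rho$, because $E\psi$ is odd in $\zeta_1$ and $|\partial_{\zeta_1}E\psi|\le C\rho^6$ there.

Consequently, for a small $\rho_0\le s^2$, we have $L\psi\ge0$ on the region

$$\{\zeta_1>0,\ |\zeta|<2s,\ 0<\rho<\rho_0\}.$$

On its lateral boundary $\psi\le0\le u$, and $\psi\to0$ as $\rho\to0$. On its top, part (1) and compactness give $u\ge\lambda\psi$ for some $\lambda>0$. The maximum principle yields $u\ge\lambda\psi$ throughout the region. Differentiating at $\zeta=0$ gives $|a_u(r)|\ge\lambda s^2$ for all small $r$.

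(3) *Decay of $b_u$.* Write $a_k=a_u(\theta^kr_0)$ and $b_k=b_u(\theta^kr_0)$. Lemma 4.1 applies with $\delta=C\theta^{2k}$. It shows that $m_k=|a_k|+2C_1b_k$ satisfies $m_{k+1}\le(1+C\theta^{2k})m_k$. So $a_k$ is bounded, and (4.1) gives $b_k\to0$. By part (2), the required strict inequality holds for $\varepsilon=0$ at $r_1=\theta^kr_0$, for a large $k$.

(4) *Small $\varepsilon$.* As $\varepsilon\to0$, the barriers and the coordinates (3.2) converge locally uniformly, and uniformly in $c,c'$. By interior estimates, $u$ converges locally in $C^1$ on $B_{r_0}$. By Corollary 4.2(3), it also converges uniformly on $B_{r_1}$. Thus $a_u(r_1)$ and $b_u(r_1)$ converge, and the strict inequality persists. ∎

For an odd function $v$, let $\beta_v(t)\in\mathbb R^2$ be its $\xi$-gradient at the point with coordinates $(\xi,t)=(0,t)$. By (3.2),

$$\beta_v(t)=e^{5t}e^{-\varepsilon ctR}\,a_v(4e^t).\tag{5.3}$$

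For $v=u$, the definition of $\xi$ also gives

$$\beta_u(t)=2e^t\,e^{\varepsilon tA^T}\,\nabla_xf_X(0,e^{2t}).\tag{5.4}$$

Define $\gamma>0$ by $\theta^{-\gamma}=10/9$.

**Proposition 5.2.** *Let $\varepsilon>0$ be small. For all sufficiently negative $t$, we have $\beta_u(t)\ne0$ and*

$$|\beta_u'(t)-(5I-\varepsilon cR)\beta_u(t)|\le C\varepsilon^2|\beta_u(t)|,\tag{5.5}$$

$$\sup_{B_r}|u\circ\sigma_t|\le Cr^{5+\gamma}|\beta_u(t)|\qquad(4\le r\le r_1e^{-t}).\tag{5.6}$$

*Proof.* By Lemma 5.1, Corollary 4.2(1) applies successively at all radii $\theta^kr_1$. Thus $a_u(s)\ne0$ for $s\le r_1$, and (5.2) gives $\limsup_k\chi_u(\theta^kr_1)\le C\varepsilon^2$. By (4.2), $s|a_u'(s)|\le C\varepsilon^2|a_u(s)|$ for all small $s$. Together with (5.3), this proves (5.5).

The same iteration shows that for $s'\le s\le r_1$,

$$\sup_{B_s}|u|\le Cs^5|a_u(s)|,\qquad|a_u(s)|\le C(s/s')^\gamma|a_u(s')|.$$

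Taking $s=re^t$ and $s'=4e^t$ proves (5.6). ∎

By (5.5), a continuous argument of $\beta_u(t)$ has derivative $-\varepsilon c+O(\varepsilon^2)$. For small $\varepsilon>0$, this is negative and bounded away from zero.

**Theorem 5.3** (spiraling). *Let $\varepsilon>0$ be rational and sufficiently small, and let $c,c'\in[1,2]$. For the semialgebraic body $X=X_{\varepsilon,c,c'}$, let $(x(\mu),y(\mu))$ minimize $y/\mu+f_X(x,y)$. Then $x(\mu)\ne0$ for small $\mu$, and its continuous argument tends to $\infty$ as $\mu\downarrow0$. In particular, $\nabla f_X$ is not definable in any o-minimal structure.*

*Proof.* The path is continuous, $y(\mu)\to0$, and $\nabla_xf_X$ vanishes along it. By (5.4), $\nabla_xf_X(0,y(\mu))\ne0$ for small $\mu$. Hence $x(\mu)\ne0$, and strict convexity gives

$$\langle\beta_u(t),\xi\rangle=2\langle\nabla_xf_X(0,y(\mu)),x(\mu)\rangle<0,$$

where $(\xi,t)$ are the coordinates of the point on the path. The continuous arguments of $\xi$ and $\beta_u(t)$ therefore differ by a bounded amount.

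The same holds for $x=e^te^{\varepsilon tA}\xi$ and $\xi$, because $e^{\varepsilon tA}$ has no negative eigenvalue. The argument of $\beta_u(t)$ tends to $\infty$ as $t\to-\infty$, which proves the first claim.

The set $\{\mu:x_1(\mu)>0\}$ is definable from $\nabla f_X$ and has infinitely many components. This proves the second. ∎

For $c=c'=4/3$, the body is defined over $\mathbb Q$.

### 5.2. The limiting frequency

To define $\mathbb Z$, we need the exact asymptotic speed of rotation. Fix a small rational $\varepsilon>0$, and let $e_c$ be a unit vector with $Ae_c=e_c$.

**Proposition 5.4.** *There is a continuous function $\omega:[1,2]\to\mathbb R_{++}$, with $\omega(c)=\varepsilon c+O(\varepsilon^2)$, that has the following property for all $c,c'$. The sufficiently negative zeros of*

$$t\mapsto\langle\nabla_xf_X(0,e^{2t}),e_c\rangle$$

*form a sequence $t_k\downarrow-\infty$, and $t_k-t_{k+1}\to\pi/\omega(c)$.*

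*Proof.* The operator $L_c=L[f_{K^c},f_{K^c}]$ commutes with every $\sigma_s$ and is $C\varepsilon^2$-close on all of $\mathbb H$. Let $V_c$ be the space of odd solutions of $L_cv=0$ on $\mathbb H$ for which $r^{-5-\gamma}\sup_{B_r}|v|$ is bounded on $r\ge4$. This space is invariant under composition with $\sigma_s$, and it does not depend on $c'$.

(1) *The map $v\mapsto\beta_v(0)=a_v(4)$ is injective on $V_c$.* Suppose that $a_v(4)=0$, and put $s_k=4\theta^{-k}$. We must have $b_v(s_k)\ge\kappa|a_v(s_k)|$ for every $k\ge0$, since otherwise Corollary 4.2(1) would give $a_v(4)\ne0$.

The growth condition and the interior gradient estimate give $b_v(s_k)\le C_v(10/9)^k$. By Corollary 4.2(2),

$$b_v(s_i)\le2^{i-k}b_v(s_k)\to0\qquad(k\to\infty).$$

Thus $b_v(s_i)=0$ and $a_v(s_i)=0$ for every $i$, so $v=0$.

(2) *Limits of translates of $u$.* Let $T_i\to-\infty$. By (5.1), Lemma 3.2, and interpolation, the pullbacks of $L$ by $\sigma_{T_i}$ converge to $L_c$ locally smoothly. By (5.6), a subsequence of $u\circ\sigma_{T_i}/|\beta_u(T_i)|$ converges locally smoothly to some $v\in V_c$ with $|\beta_v(0)|=1$. This limit satisfies (5.5) and (5.6) for every $t\in\mathbb R$ and every $r\ge4$.

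In particular, $\beta_v(t)$ never vanishes, and its direction runs through the whole circle. By part (1), $V_c$ is two-dimensional, and each of its elements is a multiple of a translate of $v$. Hence

$$\sup_{B_r}|v|\le Cr^{5+\gamma}|\beta_v(0)|\qquad(v\in V_c,\ r\ge4).\tag{5.7}$$

Define a real $2\times2$ matrix $\Lambda_c$ by $\beta_v'(0)=\Lambda_c\beta_v(0)$ for $v\in V_c$. Invariance under translation gives $\beta_v(t)=e^{t\Lambda_c}\beta_v(0)$, and (5.5) gives

$$\Lambda_c=5I-\varepsilon cR+O(\varepsilon^2).$$

Its eigenvalues therefore have imaginary parts $\pm\omega(c)$, where $\omega(c)=\varepsilon c+O(\varepsilon^2)>0$.

(3) *Continuity.* Let $c_i\to c$. Then $f_{K^{c_i}}\to f_{K^c}$ locally uniformly, and Lemma 3.2 shows that $L_{c_i}\to L_c$ locally smoothly. Fix $\beta\in\mathbb R^2$, and take $v_i\in V_{c_i}$ with $\beta_{v_i}(0)=\beta$. By (5.7) and part (1), $v_i$ converges locally smoothly to the unique $v\in V_c$ with $\beta_v(0)=\beta$. Thus $\Lambda_{c_i}\beta\to\Lambda_c\beta$, and $\omega$ is continuous.

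(4) *The zeros.* By (5.4), the zeros in the statement are those of $\langle\beta_u(t),e_c\rangle$. The argument of $\beta_u$ is eventually monotone, with speed bounded above and away from zero. So these zeros form a sequence $t_k\downarrow-\infty$, and consecutive zeros are separated by a half-turn.

By part (2), every subsequence of $\beta_u(t_k+\cdot)/|\beta_u(t_k)|$ has a further subsequence that converges locally in $C^1$ to a nonzero solution of $\beta'=\Lambda_c\beta$. Every such solution makes a half-turn in time exactly $\pi/\omega(c)$. Hence $t_k-t_{k+1}\to\pi/\omega(c)$. ∎

**Theorem 5.5** (main theorem). *There is a compact convex semialgebraic set $X\subset\mathbb R^3$ with nonempty interior such that the gradient of its canonical barrier defines the integers.*

*Proof.* Fix a small rational $\varepsilon>0$. Then $\omega(1)\ne\omega(2)$, so by continuity there is $c\in[1,2]$ with $\omega(c)/\omega(1)$ irrational. Take $X=X_{\varepsilon,c,1}$.

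The volume-preserving affine involution $\Gamma$ maps $X$ onto $X'=X_{\varepsilon,1,c}$. By (2.1), $f_{X'}=f_X\circ\Gamma$. Let $t_k$ and $t_k'$ be the sequences of Proposition 5.4 for $X$ and $X'$. The set

$$D=\{e^{-2t_k}:k\ge1\}\cup\{e^{-2t_k'}:k\ge1\}$$

is closed and discrete, and it is definable from $\nabla f_X$.

We claim that the differences $t_k-t_l'$ are dense in $\mathbb R$. Let $P=\pi/\omega(c)$ and $P'=\pi/\omega(1)$, and fix $s\in\mathbb R$ and $\delta>0$. Since $P/P'$ is irrational, there is $m$ such that $0,P,\dots,mP$ are $\delta$-dense modulo $P'$.

As $k\to\infty$, we have $t_{k+i}=t_k-iP+o(1)$ for $0\le i\le m$. In any window of fixed length around $t_k-s$, the numbers $t_l'$ agree up to $o(1)$ with an arithmetic progression of difference $P'$. Hence, for large $k$, there are $i\le m$ and $l$ with $|t_{k+i}-t_l'-s|<2\delta$. This proves the claim.

The quotient map $(d,d')\mapsto d/d'$ on $D^2$ therefore has dense image in $\mathbb R_{++}$. Theorem 2.4 completes the proof. ∎

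**Corollary 5.6.** *For every $N\ge4$, there is a proper semialgebraic cone $K\subset\mathbb R^N$ such that each of the following defines the integers:*

1. *the canonical barrier $f_K$;*
2. *the hyperbolic affine sphere $\{f_K=0\}$;*
3. *the Hessian $\nabla^2f_K$, which up to a constant factor is the complete Kähler–Einstein metric of $\operatorname{int}K+i\mathbb R^N$;*
4. *the smoothing approximation (1.1) defined by $f_K$.*

*Proof.* Take the product of $\mathbb R_+^{N-4}$ with the cone over the body of Theorem 5.5. By uniqueness, the canonical barrier of a product is the sum of those of its factors. It remains to see that each of the four objects defines $\nabla f_K$.

For the first, differentiate. The second defines $e^{-f_K/N}$ by homogeneity. For the third, use $\nabla f_K(Z)=-\nabla^2f_K(Z)Z$. For the fourth, $Y=\nabla f_K(Z)$ holds exactly when $p(Z+Y,1)=Z$. ∎

## 6. Superlinear convergence over definable sets

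By Theorem 5.3, [6, Theorem 4.3] does not cover the canonical barrier even on semialgebraic sets. We now show that its conclusion of superlinear convergence still holds.

In this section, $X\subset\mathbb R^n$ is any proper closed convex set definable in an o-minimal structure $\mathcal O$. We put $f=f_X$ and $\vartheta=n+1$. "Definable" refers to $\mathcal O$, and implied constants depend only on $n$.

**Proposition 6.1** (definable approximation). *For each $\delta\in(0,1)$, there are definable maps $G,g,H$ on $\operatorname{int}X$ such that*

$$e^f\le G\le(1+\delta)e^f,\qquad\|g(x)-\nabla f(x)\|_x^*\le\delta,\qquad(1-\delta)\nabla^2f\preceq H\preceq(1+\delta)\nabla^2f.$$

*Proof.* Let $K$ be the closed cone over $X\times\{1\}$, and let $e=(0,1)\in\mathbb R^n\times\mathbb R$. For a convex body $B\subset\mathbb R^n$ with $0$ in its interior, let $K_B$ be the cone over $B\times\{1\}$, and put $\Theta(B)=\exp f_{K_B}(e)$. By (2.1) and (2.2), $\Theta$ reverses inclusions and $\Theta(\lambda B)=\lambda^{-n}\Theta(B)$.

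Benzécri's compactness theorem [1] provides a constant $R_n$ with the following property. For every $Z\in\operatorname{int}K$, there are an invertible $T$ and a body $B$ such that $Te=Z$, $TK_B=K$, and $B$ lies between the balls of radii $1$ and $R_n$ about $0$.

By compactness, there are finitely many polytopes $P_i$ such that every such $B$ satisfies $P_i\subset B\subset(1+\delta)^{1/n}P_i$ for some $i$. Define

$$G(x)=\inf\bigl\{\Theta(P_i)/|\det T|:\ T\in GL_{n+1},\ Te=(x,1),\ TK_{P_i}\subset K\bigr\},$$

where the infimum is over $i$ and $T$. The finitely many numbers $\Theta(P_i)$ are real parameters, so $G$ is definable. Equations (2.1) and (2.2) give $G\ge e^f$. The map $T$ from Benzécri's theorem gives $G\le(1+\delta)e^f$.

To obtain $g$ and $H$, let $s>0$ be small and take $G$ with relative error $s^3$. The definable set $D_x=\{h:x\pm h\in X\}$ lies between the $\|\cdot\|_x$-balls of radii $1$ and $\vartheta+2\sqrt\vartheta$. By self-concordance and the bound $\|\nabla f\|_x^*\le\sqrt\vartheta$, the pair $(g,H)=(\nabla f(x),\nabla^2f(x))$ satisfies

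$$\Bigl|\frac{G(x+h)}{G(x)}-1-\langle g,h\rangle-\tfrac12\langle g,h\rangle^2-\tfrac12\langle Hh,h\rangle\Bigr|\le C_ns^3\qquad(h\in sD_x).$$

By definable choice, select a pair $(g(x),H(x))$ with $H(x)$ symmetric that satisfies the same inequality. The two quadratic polynomials differ by $O(s^3)$ on the ball $\|h\|_x\le s$. In the local norm, their linear coefficients therefore differ by $O(s^2)$ and their quadratic coefficients by $O(s)$. Taking $s$ small proves the claim. ∎

**Proposition 6.2** (superlinear approximation). *Let $p$ be defined by (1.1). For each $\bar z\in\mathbb R^n$ and $\alpha>0$, the inequality*

$$|p(z,\mu)-\Pi_X(\bar z)-\mathbf J_zp(z,\mu)(z-\bar z)|\le\alpha|z-\bar z|+3\sqrt\vartheta\,\mu$$

*holds for all $(z,\mu)$ with $\mu>0$ sufficiently near $(\bar z,0)$.*

*Proof.* We first approximate $\mathbf J_zp=(I+\mu^2\nabla^2f(p))^{-1}$ uniformly by a definable map. Take $g,H$ from Proposition 6.1 with $\delta$ small. Choose $\tilde x=\tilde x(z,\mu)\in\operatorname{int}X$ definably so that

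$$\bigl|H(\tilde x)^{-1/2}\bigl(\mu^{-2}(\tilde x-z)+g(\tilde x)\bigr)\bigr|\le2\delta.$$

Such a choice exists because $p(z,\mu)$ satisfies this inequality.

The function $f+|\cdot-z|^2/(2\mu^2)$ is self-concordant, its Hessian dominates that of $f$, and its minimizer is $p(z,\mu)$. Its gradient at $\tilde x$ has local dual norm $O(\delta)$. Hence $\|p(z,\mu)-\tilde x\|_{\tilde x}=O(\delta)$, and $\nabla^2f(p)$ lies between $(1\pm O(\delta))H(\tilde x)$. For small $\delta$, the definable map $\tilde J=(I+\mu^2H(\tilde x))^{-1}$ therefore satisfies $\|\tilde J-\mathbf J_zp\|\le\alpha/4$ everywhere.

By [6, Theorem 3.4], $|\partial_\mu p|\le\sqrt\vartheta$ and $|p(z,\mu)-\Pi_X(z)|\le\sqrt\vartheta\mu$. So it suffices to show that $(\bar z,0)$ is not in the closure of the definable set

$$\bigl\{(z,\mu):\mu>0,\ |\Pi_X(z)-\Pi_X(\bar z)-\tilde J(z,\mu)(z-\bar z)|>\tfrac\alpha2|z-\bar z|+2\sqrt\vartheta\mu\bigr\}.$$

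Suppose that it is. Curve selection gives a definable $C^1$ curve $(z(s),\mu(s))$ in this set that tends to $(\bar z,0)$ as $s\downarrow0$. By the monotonicity theorem, for small $s$ the function $\mu(s)$ is monotone, $\tilde J$ has a limit along the curve, and the unit tangent of $z$ has a limit. The length of $z$ over $(0,s]$ is thus $(1+o(1))|z(s)-\bar z|$.

Integrating $\frac d{ds}p=\mathbf J_zp\,z'+\partial_\mu p\,\mu'$ along the curve gives

$$|p(z,\mu)-\Pi_X(\bar z)-\tilde J(z,\mu)(z-\bar z)|\le\bigl(\tfrac\alpha4+o(1)\bigr)|z-\bar z|+\sqrt\vartheta\mu.$$

Replacing $p(z,\mu)$ by $\Pi_X(z)$ adds at most $\sqrt\vartheta\mu$. This contradicts the definition of the set. ∎

Algorithm 4.2 of [6] takes safeguarded Newton steps in $w=(x,y)\in\mathbb R^n\times\mathbb R^n$ for the map

$$H^{\rm nat}(x,y,\mu,\epsilon)=\bigl(x-p(x-y,\mu),\ F(x)+\epsilon x-y\bigr),$$

while driving the parameters $\mu$ and $\epsilon$ to zero.

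**Theorem 6.3.** *Let $X$ be a proper closed convex set definable in some o-minimal structure, and let $p$ be defined by its canonical barrier. Let $F:\mathbb R^n\to\mathbb R^n$ be differentiable, locally Lipschitz, and monotone, and let the solution set of $VI(X,F)$ be nonempty and bounded. Let $w^*=(x^*,y^*)$ be an accumulation point of the iterates $w_k$ of [6, Algorithm 4.2]. Suppose that*

1. *$F$ is semismooth at $x^*$, and*
2. *the matrices $\mathbf J_wH^{\rm nat}(w_k,\mu_k,\epsilon_k)$ have uniformly bounded inverses along every subsequence with $w_k\to w^*$.*

*Then $x^*$ solves $VI(X,F)$, full Newton steps are eventually taken, and $w_k$ converges superlinearly to $w^*$.*

*Proof.* The proof of [6, Theorem 4.3] uses the definability of $\nabla f$ only to verify one hypothesis of [6, Lemma 4.1]. That hypothesis is the estimate

$$|H^{\rm nat}(w,\mu,\epsilon)-H^{\rm nat}(w^*,0,0)-\mathbf J_wH^{\rm nat}(w,\mu,\epsilon)(w-w^*)|\le o(|w-w^*|)+C(\mu+\epsilon)$$

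for positive $\mu$ and $\epsilon$, where $C$ may depend on $w^*$.

For the first component, this is Proposition 6.2 at $\bar z=x^*-y^*$. The second component equals $F(x)-F(x^*)-\mathbf JF(x)(x-x^*)+\epsilon x^*$, which is controlled by semismoothness. The rest of that proof uses only the finiteness of the barrier parameter and the stated hypotheses. ∎

**Remark 6.4.** The selection used in Proposition 6.2 also applies to $\langle a,x\rangle/\mu+f(x)$. If $X$ is compact, it shows that each central path is a uniform limit of bounded definable curves. Each central path therefore converges as $\mu\downarrow0$, although by Theorem 5.3 it may spiral.

**Remark 6.5.** This section used only (2.1), (2.2), and the fact that $f$ is a self-concordant barrier with parameter at most $n+1$. The universal barrier has these properties too [14, 22]. Thus Theorem 6.3 also holds for the universal barrier of every definable proper convex set.

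## 7. Conclusion

The canonical barrier of a semialgebraic convex body in $\mathbb R^3$ can define the integers, whereas the universal barrier of the same body is definable in $\mathbb R_{\rm an,exp}$ by [6]. For both barriers, definability of the set is enough for superlinear convergence of the smoothing Newton algorithm, under the usual assumptions on $F$ and on the Newton systems.

Three questions remain open.

1. Is the canonical barrier of every planar semialgebraic convex body definable in some o-minimal structure? Our construction needs two directions transversal to the central path.
2. Is the canonical barrier of every polytope definable in some o-minimal structure?
3. If $X$ is definable in a polynomially bounded structure and $F$ is smooth, does Theorem 6.3 hold with order of convergence greater than one? Approximation with a fixed relative error does not give such a rate.
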